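# ANOMALY DETECTION ON CONNECTED SUBGRAPHS WITHIN A FACTOR √2 OF THE MINIMAX THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of a known $n$-vertex graph carries a standard Gaussian observation, and we must decide whether an unknown connected set of at least $s$ vertices has elevated mean $\mu$. Let $\mu^*$ be the minimax threshold of this problem on the given graph, with no limit on computation.

In the first part, we give an efficient decision rule that competes with $\mu^*$ on every graph. For each fixed $\varepsilon>0$, it runs in polynomial time and succeeds when $\mu\ge\sqrt2\,\mu^*+\varepsilon\sqrt{\log n}$. In quasi-polynomial time, the additive term drops to $O(\sqrt{\log\log n})$. We assume nothing about the degrees, the geometry of the graph or the shape of the cluster.

In the second part, we study anomalous routes in networks whose vertices may share sensors. The same guarantee holds there. If one-way functions exist, no polynomial-time rule for routes can replace $\sqrt2$ by a smaller constant.

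**Contents.** 1. Introduction · 2. Problem · 3. Algorithm · 4. Anomaly Detection · 5. Analysis of Separability · 6. Discussion · 7. Conclusion

## 1. Introduction

Many monitoring tasks ask whether some connected part of a network is behaving abnormally. We are interested in networks that leave the anomaly many places to hide:

- **Computer networks:** a compromised host can reach thousands of others, so a small intrusion can take a great many shapes.
- **Contact networks:** an outbreak may pass through hubs, dense communities and thin chains within one graph.

In the Gaussian model of this task, every graph has its own minimax threshold $\mu^*$. Yu [19] approximated the Elevated Mean scan statistic by prize-collecting Steiner trees. For clusters of size between $s$ and $k$ in a graph of maximum degree $d$, this gives a polynomial-time rule that succeeds when $\mu\ge c\sqrt{(\log n+k\log d)/s}$.

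That bound can exceed $\mu^*$ by an arbitrarily large factor. On the complete graph with $s=k=n^{1/2-\delta}$ and $0<\delta<1/4$, it is at least $c\sqrt{\log n}$, whereas $\mu^*\sim\sqrt{2\delta\log n}$ [10, 15].

When $\mu^*$ is large, a guarantee up to logarithmic factors carries no information, because thresholding the largest observation already succeeds at $(1+o(1))\sqrt{2\log n}$. The question is whether an efficient rule can stay within a *universal constant* of $\mu^*$ on every graph. We prove that it can, with constant $\sqrt2$, up to the additive terms in the abstract.

The rule comes from a linear program that searches for a random connected set which is hard to detect. A feasible solution can be rounded to such a set, which proves a lower bound on $\mu^*$. If there is no solution, we multiply dual vectors together into a low-degree polynomial that is large on every cluster and small on noise.

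### 1.1. Related Work

Minimax thresholds for paths and clusters were studied on lattices and trees in [4, 5], and for other classes of sets in [1]. Efficient methods include convex relaxations of the scan statistic [2, 17, 18] and percolation tests [6]. Their optimality guarantees concern particular graphs, or clusters with conditions on conductance or cut size. Higher criticism attains the exact boundary on the complete graph [10]. Choi, Patil and Rinaldo [9] study computational gaps, at polynomial resolution, for classes invariant under relabeling.

For arbitrary classes, Zheng and Wang [20] show that the second moment method with the best prior locates the threshold within a factor of two. Their test optimizes over all priors and has no general efficiency guarantee. Our certificates are of the same kind as their linear functionals on moment tensors. The new step is to compute one efficiently for the exponentially large class of connected sets.

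We borrow several tools. Balanced decompositions of trees go back to [7], and linear programs over such decompositions with top-down rounding to [11, 12]. Conditioning on predictable vertices until the rest is spread out is familiar from [3]. The hardness proof adapts a recursive construction for min-max paths [16] and a truncated second moment argument as in [8].

### 1.2. Structure of the Paper

Section 2 states the problems and results. Section 3 builds the linear program and extracts a certificate when it is infeasible. Section 4 turns the certificate into a decision rule. Section 5 rounds feasible solutions and proves Theorem 2.1. Section 6 proves that $\sqrt2$ is optimal for routes.

## 2. Problem

### 2.1. Connected Clusters

Let $G=(V,E)$ have $n$ vertices. A *cluster* is a connected set $S\subseteq V$ with $s\le|S|\le k$. We assume that one exists. Under $\mathcal H_0$ the observations $X_v$ are independent $\mathcal N(0,1)$ variables. Under $\mathcal H_S$ their means are raised to $\mu\ge0$ on $S$. A rule $\pi$ has risk
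$$R(\pi)=\mathbb P_{\mathcal H_0}(\pi=1)+\max_S\mathbb P_{\mathcal H_S}(\pi=0).$$
The *minimax threshold* $\mu^*$ is the infimum of the $\mu$ at which some rule has risk at most $1/2$.

**Theorem 2.1.** *There are absolute constants $C,n_0$ and a deterministic algorithm with the following property. Its input is a graph with $n\ge n_0$ vertices, the size $s$, and an integer $\Lambda\in[\log n,n]$. Put $L=\lceil\log n/\log\Lambda\rceil$. In time $n^{O(L^2)}$ it outputs a number $\hat\mu$ and a rule $T_{LP}$, which can be evaluated in the same time, such that:*

*(a) if $\mu\le\hat\mu-C\sqrt{\log\Lambda}$, every rule has risk at least $1-1/\Lambda$, even when $k=s$;*

*(b) if $\mu\ge\sqrt2\,\hat\mu+C\sqrt{\log\Lambda}$, then $R(T_{LP})\le1/\Lambda$, even when $k=n$.*

Part (a) gives $\hat\mu\le\mu^*+C\sqrt{\log\Lambda}$. Taking $\Lambda=\lceil n^{c\varepsilon^2}\rceil$ for a small constant $c$, or $\Lambda=\lceil\log n\rceil$, yields the following.

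**Corollary 2.2.** *Uniformly over all graphs and cluster sizes, risk $o(1)$ is achieved*

- *in time $n^{O(1/\varepsilon^4)}$ when $\mu\ge\sqrt2\,\mu^*+\varepsilon\sqrt{\log n}$, for each fixed $\varepsilon\in(0,1)$;*
- *in time $n^{O(\log^2n)}$ when $\mu\ge\sqrt2\,\mu^*+O(\sqrt{\log\log n})$.*

Thus the loss is at most $\sqrt2+o(1)$ in quasi-polynomial time whenever $\mu^*/\sqrt{\log\log n}\to\infty$. When $\mu^*=\Omega(\sqrt{\log n})$, polynomial time comes arbitrarily close to this factor.

### 2.2. Routes with Shared Sensors

A *sensor network* is a graph with two terminals in which each vertex reports to at most one sensor. A sensor may serve several vertices. A *route* is a simple path between the terminals. We require that a route exists, and that every route meets at least one sensor and no sensor twice.

There is one Gaussian observation per sensor. Under the alternative, the sensors of an unknown route have mean $\mu$. Here $n$ bounds the numbers of vertices and sensors, and $R$ and $\mu^*$ are defined as before.

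**Theorem 2.3.** *Theorem 2.1 and Corollary 2.2 hold for routes in every sensor network.*

*Conversely, suppose that one-way functions exist, and let $\delta>0$. There is a polynomial-time constructible sequence of sensor networks, with levels $\mu_0=\Theta(\sqrt{\log n})$ and $\mu_1\ge(\sqrt2-\delta)\mu_0$, such that some rule has risk $o(1)$ at $\mu_0$, while every randomized polynomial-time rule has risk at least $1-o(1)$ at $\mu_1$.*

## 3. Algorithm

We use the parameters
$$H=2\lceil\log_{3/2}n\rceil+1,\qquad b=\lfloor\log_2\Lambda\rfloor,\qquad h=\lfloor H/b\rfloor+1,$$
$$D_0=2(h+1)L,\qquad D=D_0+4(h+1),\qquad K=\Lambda^6 .$$
Then $H=O(\Lambda)$, $h=O(L)$ and $D=O(L^2)=O(\Lambda^2)$. We take $n_0$ so large that every quantity below of order $O(\Lambda^5)$ is at most $K$.

### 3.1. Polynomials

All polynomials are multilinear. We write $f=\sum_{T\subseteq V}f_Tx^T$, where $x^T=\prod_{v\in T}x_v$. Products are taken by discarding monomials with a repeated variable. Put
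$$f(S)=\sum_{T\subseteq S}f_T,\qquad \langle f,g\rangle=\sum_Tf_Tg_T,\qquad [N]=\sum_{\emptyset\ne T\subseteq N}x^T .$$
For $w>0$ we use two norms:
$$\|f\|_w^2=\sum_Tw^{|T|}f_T^2,\qquad |f|_w^2=\sum_T\frac{w^{|T|}}{|T|!}f_T^2 .$$
If $f$ has degree at most $d$, then $\|f\|_{w/d}\le|f|_w$. If all its monomials have degree at least $j$, then $\|f\|_{w/a^2}\le a^{-j}\|f\|_w$ for $a\ge1$.

**Lemma 3.1.** *If $m$ has no constant term, then for any polynomials $R^{(T)}$,*
$$\Big|\sum_Tm_T\,x^TR^{(T)}\Big|_w\le\|m\|_{4w}\,\max_T|R^{(T)}|_w .$$

*Proof.* First let $m$ be homogeneous of degree $d$. For $|A|=d+j$, Cauchy–Schwarz bounds the squared coefficient of $x^A$ by
$$\binom{d+j}{d}\sum_{T\subseteq A}m_T^2\big(R^{(T)}_{A\setminus T}\big)^2 .$$
Multiply by $w^{d+j}/(d+j)!$ and sum over $A$. This bounds the norm by $|m|_w\max_T|R^{(T)}|_w$, and $|m|_w\le2^{-d}\|m\|_{4w}$. For general $m$, sum over $d\ge1$. □

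**Definition 3.2.** A *$\theta$-certificate* is a polynomial $f$ of degree at most $K$, with nonnegative coefficients and no constant term, such that $\|f\|_{1/(K^6\theta)}\le1$ and $f(S)\ge1$ for every connected set $S$ of size $s$.

A certificate is also at least $1$ on larger connected sets, since each contains a connected set of size $s$.

### 3.2. Decompositions of Connected Sets

A *type* consists of a depth $i\in\{0,\dots,H\}$, a set $P\subseteq V$ of one to four *portals*, and a count $j\in\{0,\dots,s\}$. At depth $0$ we require $j=s$. At depth $H$ we require $P$ to be a vertex or an edge, and the type also specifies a set $Y\subseteq P$ of $j$ *counted* vertices. There are at most $n^6$ types.

A type *splits* into two types of the next depth if
$$P\subseteq P_1\cup P_2,\qquad P_1\cap P_2\ne\emptyset,\qquad j=j_1+j_2 .$$
A *decomposition* is a complete binary tree of depth $H$ labeled by types, in which each internal node splits into its children.

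**Lemma 3.3.** *(a) In any decomposition, the union of all portal sets is connected, and the sizes of the sets $Y$ sum to $s$.*

*(b) Every connected set $S$ of size $s$ has a decomposition that counts each vertex of $S$ exactly once and has the following property. There are sets $S_a$, indexed by the nodes, with $P_a\subseteq S_a\subseteq S$. They decrease along branches, and the sets $S_a\setminus P_a$ at any one depth are pairwise disjoint.*

*Proof.* Part (a) follows by induction from the leaves.

For (b), we assign to each node a subtree of $G$ with vertex set $S_a$. The root receives a spanning tree of $S$ with any one vertex as its portal. At each node we write the subtree as a union of two subtrees that share exactly one vertex $c$. Each child keeps the old portals that it contains, and adds $c$. There are three cases.

- If there are four portals, take $c$ to be a centroid for the portals. Group the branches at $c$ so that each side has at most two portals other than $c$.
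- If there are at most three portals and at least two edges, use the usual centroid split, in which each side has at most $2/3$ of the edges.
- If there is at most one edge, the children are the subtree itself and $\{c\}$. Choose $c$ to be a non-portal if possible.

There are never more than four portals, and the first case never occurs twice in a row. So at depth $H-1$ each subtree has at most one edge, and at depth $H$ all its vertices are portals. Count each vertex at one leaf containing it. Finally, the non-portals of two siblings are disjoint and are non-portals of their parent. □

### 3.3. The Linear Program

Each node of a decomposition will carry a small set $O$ of *announced* vertices. A vertex that is predictable from a node can be announced in advance. The program then demands that all later announcements be unpredictable.

Call a depth a *checkpoint* if it is a multiple of $b$. A *state* of depth $i$ is a list
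$$\sigma=\big((\alpha_1,O_1),\dots,(\alpha_r,O_r)\big).$$
It has one entry for each checkpoint smaller than $i$, followed by one entry for depth $i$. Each $\alpha_j$ is a type of the corresponding depth, its portals lie in $O_j$, and
$$O_1\subseteq\dots\subseteq O_r\subseteq V,\qquad |O_r|\le D .$$
The type of $\sigma$ is $\alpha_r$, and we write $O(\sigma)=O_r$. Since $r\le h+1$, there are $n^{O(D)}$ states.

A *transition* $\tau=(\sigma;\sigma_1,\sigma_2)$ is a triple of states whose types form a split. If $\sigma$ is at a checkpoint, each $\sigma_i$ must arise from $\sigma$ by appending an entry. Otherwise it must arise by replacing the last entry. The transition *emits* the set
$$N_\tau=\big(O(\sigma_1)\cup O(\sigma_2)\big)\setminus O(\sigma).$$

Write $\sigma\preceq\sigma'$ if $\sigma$ is an initial segment of $\sigma'$. The *scope* of $\sigma$ is the set of transitions out of states $\sigma'\succeq\sigma$. At a checkpoint this covers everything below $\sigma$. At other depths it covers a single step.

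The program has variables $z_\sigma,z_\tau\ge0$, which represent expected numbers of occurrences. Define polynomials that depend linearly on $z$:
$$e_\sigma=\sum_{\tau\in\mathrm{scope}(\sigma)}z_\tau[N_\tau],\qquad e_*=\sum_{\sigma\text{ of depth }0}z_\sigma[O(\sigma)] .$$
Also put $z_*=1$. For $\theta$ a power of $4$, the program $\mathrm{LP}(\theta)$ has three groups of constraints.

1. **Flow.** The $z_\sigma$ of depth $0$ sum to $1$. At depths below $H$, $z_\sigma$ equals the total weight of the transitions out of $\sigma$. At positive depths, it equals the total weight of the transitions into $\sigma$, counted with multiplicity.
2. **Counting.** For each checkpoint state $\sigma$ and vertex $v$, the states $\sigma'\succeq\sigma$ of depth $H$ that count $v$ have total weight at most $z_\sigma$.
3. **Spread.** For each state $\sigma$, and also for $\sigma=*$, every nonempty family $\mathcal T$ of nonempty sets of size at most $2D$ satisfies
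$$\sum_{T\in\mathcal T}\theta^{|T|/2}e_{\sigma,T}\le\Big\lceil\sqrt{|\mathcal T|}\Big\rceil z_\sigma .$$

By the spread constraints, the $j$-th largest of the numbers $\theta^{|T|/2}e_{\sigma,T}$ is at most $2z_\sigma/\sqrt j$. Hence
$$\|e_\sigma\|_\theta\le2\sqrt{1+2D\log n}\;z_\sigma=O(\Lambda^{3/2})\,z_\sigma. \tag{3.1}$$

If $s<2D$, we use a simpler program. Its states are the connected sets $O$ of size $s$, all at depth $0$. It has no transitions and no counting constraints.

### 3.4. From Infeasibility to a Certificate

**Theorem 3.4.** *In time $n^{O(L^2)}$ one can either find a solution of $\mathrm{LP}(\theta)$ or compute a $\theta$-certificate.*

*Proof.* The spread constraints can be separated by sorting. So the ellipsoid method [13] finds, in time $n^{O(D)}$, either a solution or an infeasible subsystem of that size.

In the second case, apply Farkas' lemma and group the multipliers of the spread constraints by $\sigma$. We obtain numbers $c_\sigma\ge0$ and polynomials $y_\sigma$ such that
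$$\sum_\sigma c_\sigma\big(\langle y_\sigma,e_\sigma\rangle-z_\sigma\big)>0 \tag{3.2}$$
for every $z\ge0$ satisfying the flow and counting constraints. The sum includes $\sigma=*$. Each $y_\sigma$ is zero or a convex combination of the polynomials $\sum_{T\in\mathcal T}\theta^{|T|/2}x^T/\lceil\sqrt{|\mathcal T|}\rceil$. Thus it has nonnegative coefficients, no constant term, degree at most $2D$, and $\|y_\sigma\|_{1/\theta}\le1$.

If $s<2D$, then $y_*$ is already a certificate. Assume from now on that $s\ge2D$.

*Construction.* Let $\sigma+T$ be the state obtained by adding $T$ to $O(\sigma)$. Suppose $\sigma$ is at a checkpoint $i$, and $\alpha$ is a type with portals $P$ and depth in $(i,i+b]$. Let $\sigma\alpha$ be the state obtained by appending $(\alpha,O(\sigma)\cup P)$.

For $0\le t\le D_0$ and a state $\sigma$ with $r$ entries and $|O(\sigma)|\le t+4r$, define
$$g_{\sigma,t}=H\sum_{T\cap O(\sigma)=\emptyset}y_{\sigma,T}\,x^T\,g_{\sigma+T,\;t+|T|}\;+\;\sum_\alpha g_{\sigma\alpha,\;t}. \tag{3.3}$$
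The first sum is over nonempty $T$. Its factor $g_{\sigma+T,t+|T|}$ is read as $1$ when $t+|T|>D_0$. The second sum is present only at checkpoints. Every state that occurs has at most $D$ announced vertices. The recursion terminates because $t$ or $r$ increases at each step.

Let $g$ be the sum of $g_{\sigma,0}$ over the depth-$0$ states that announce exactly their portals. We claim that $f=y_*+g$ is a certificate. It can be expanded in time $n^{O(D)}$.

*The norm.* By induction, the monomials of $g_{\sigma,t}$ avoid $O(\sigma)$ and have degree in $(D_0-t,\,D_0-t+2D]$. In particular, no monomial is discarded in (3.3), and $\deg f\le3D\le K$.

Put $w=1/(16K^2\theta)$, so that $\|Hy_\sigma\|_{4w}\le1/2$. Lemma 3.1 and induction give
$$|g_{\sigma,t}|_w\le(2n^6)^{h+1-r},$$
since each of the two sums in (3.3) contributes at most half of this bound. Hence $|g|_w\le n^{7(h+1)}$. All monomials of $g$ have degree above $D_0$, and $K^{D_0}\ge n^{12(h+1)}$. Therefore
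$$\|g\|_{w/K^3}\le K^{-D_0}\|g\|_{w/K}\le K^{-D_0}|g|_w\le\tfrac12 .$$
Also $\|y_*\|_{w/K^3}\le1/2$ and $1/(K^6\theta)\le w/K^3$. This proves the norm bound.

*The values.* Suppose that $f(S)<1$ for a connected set $S$ of size $s$. Take the decomposition of Lemma 3.3(b). Working from the root down, we assign to each node a pair $(\sigma,t)$ with $g_{\sigma,t}(S)<1$.

The root starts with its portals announced and $t=0$. Any other node starts with $(\sigma'\alpha,t')$. Here $\alpha$ is its type, and $(\sigma',t')$ is the final pair of its nearest proper ancestor at a checkpoint. The second sum in (3.3) shows that this starting pair has value less than $1$.

At node $a$ we then repeat the following step while
$$H\,y_\sigma\big(S_a\setminus O(\sigma)\big)>1. \tag{3.4}$$
Since $g_{\sigma,t}(S)<1$, the first sum in (3.3) shows that some nonempty $T\subseteq S_a\setminus O(\sigma)$ has $g_{\sigma+T,t+|T|}(S)<1$. This forces $t+|T|\le D_0$. Replace the pair by $(\sigma+T,t+|T|)$. The loop ends because $t$ increases.

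The final states of a node and its children form a transition. Let $z$ count the occurrences of states and transitions in this tree. It satisfies the flow and counting constraints.

Let $O_a$ be the set announced at $a$, and $N_a$ the set emitted there. A child of $a$ inherits a subset of $O_a$ and adds only vertices of $S_a$. So
$$N_a\subseteq S_a\setminus O_a\subseteq S_a\setminus P_a .$$
It follows that a nonempty set lies in at most one $N_a$ per depth. Moreover, if $a$ is at a checkpoint, all its descendants announce $O_a$, so all their emissions lie in $S_a\setminus O_a$.

Consequently a node $a$ in state $\sigma$ contributes at most $H\,y_\sigma(S_a\setminus O_a)$ to $\langle y_\sigma,e_\sigma\rangle$. This is at most $1$, because (3.4) fails. So $\langle y_\sigma,e_\sigma\rangle\le z_\sigma$ for every state. Finally, $\langle y_*,e_*\rangle\le y_*(S)<1$. This contradicts (3.2). □

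## 4. Anomaly Detection

### 4.1. Decision Rule

Run Theorem 3.4 for $\theta=1,4,16,\dots$, until it returns a certificate $f$ or until $\theta\ge n$. In the latter case, $f=\sum_vx_v$ is a $\theta$-certificate. With this final $\theta$, put
$$\hat\mu=\sqrt{\log\theta},\qquad \rho=\frac1{2K^7\theta},\qquad q=\frac{\rho}{K^2},\qquad p=\frac q{1+q}.$$
Choose the level $u$ with $\mathbb P(\mathcal N(0,1)\ge u)=p$, and set
$$\xi_v=\begin{cases}1&\text{if }X_v\ge u,\\-q&\text{if }X_v<u.\end{cases}$$
Regard $f(\xi+x)$ as a polynomial in $x$. The rule $T_{LP}$ rejects $\mathcal H_0$ when
$$\|f(\xi+x)\|_\rho\ge\tfrac14 .$$

The statistic combines $f(\xi)$ with all its partial derivatives, which prevents noise outside the cluster from canceling the signal. It can be evaluated in time $n^{O(L^2)}$. Rounding $u$ to $O(\log n)$ bits changes the risk by at most $1/K$.

### 4.2. Risk of the Rule

**Theorem 4.1.** *If $\mu\ge\sqrt{2\log(2K^9\theta)}+2\sqrt{\log K}$, then $R(T_{LP})\le26/K$.*

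*Proof.* Under $\mathcal H_0$ the $\xi_v$ are independent with mean $0$ and variance $q$. Distinct monomials in $\xi$ are orthogonal, so
$$\mathbb E\|f(\xi+x)\|_\rho^2=\sum_Tf_T^2(\rho+q)^{|T|}\le\|f\|_{2\rho}^2\le1/K .$$
The false alarm probability is therefore at most $16/K$.

Now fix a cluster $S$. Since $p\ge q/2$, we have $u\le\sqrt{2\log(1/q)}$. Hence $\mathbb P(X_v<u)\le K^{-2}/2$ for $v\in S$. We may thus generate $\xi$ in two stages. First delete each vertex of $S$ independently, with a suitable probability at most $K^{-2}$, leaving a set $S'$. Then set $\xi=1$ on $S'$ and draw all other coordinates from their null law.

Since $\deg f\le K$, we have $\mathbb E[f(S)-f(S')]\le f(S)/K$. So $f(S')\ge1/2$ except with probability $2/K$.

Condition on such an $S'$, and let $F=f(\mathbf 1_{S'}+x)$. Its constant term is $f(S')$, so $\|F\|_\rho\ge1/2$. The coordinates of $\xi-\mathbf 1_{S'}$ are independent and centered, with variance at most $q$. Therefore
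$$\mathbb E\|f(\xi+x)-F\|_\rho^2\le\sum_TF_T^2\big((\rho+q)^{|T|}-\rho^{|T|}\big)\le\big((1+K^{-2})^K-1\big)\|F\|_\rho^2\le\frac2K\|F\|_\rho^2 .$$
Except with probability $8/K$, the statistic is at least $\|F\|_\rho/2\ge1/4$. □

## 5. Analysis of Separability

We now show that feasibility of the program makes detection impossible. We use the standard second moment bound [1, 5]. If $S,S'$ are independent copies of a random cluster, then every rule satisfies
$$R(\pi)\ge1-\tfrac12\sqrt{\mathbb E\,e^{\mu^2|S\cap S'|}-1}. \tag{5.1}$$

### 5.1. Overlap of Two Runs of a Markov Chain

**Lemma 5.1.** *Let $K^7\le\theta\le e^K$ and $\eta=\theta/K^7$. Consider a Markov chain with at most $e^K$ states that stops within a bounded number of steps. Each step emits a set $N\subseteq V$ of size at most $K$. Let $m_\omega$ be the expected sum of $[N]$ over all steps of the chain started at $\omega$. Suppose that $\|m_\omega\|_\theta\le K$ for every state $\omega$.*

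*Let $A,A'$ be the unions of the sets emitted in two independent runs from a fixed initial state. Then there is a family $\mathcal G$ of sets with $\mathbb P(A'\in\mathcal G)\ge0.99$ and*
$$\mathbb E\Big[\big((1+\eta)^{|A\cap A'|}-1\big)\mathbf 1\{A'\in\mathcal G\}\Big]\le\frac{1000}{K^2}.$$

*Proof.* Let $A_\omega$ be the union emitted by a run from $\omega$, independent of $A'$. Put $p_\omega=\sum_T\mathbb P(T\subseteq A_\omega)x^T$.

*Small overlaps.* If a nonempty set lies in $A_\omega$, then some step emits a nonempty part of it and later steps emit the rest. By the Markov property, we have the coefficientwise inequality
$$p_\omega\le1+\sum_Tm_{\omega,T}\,x^TR^{(T)},$$
where each $R^{(T)}$ is a convex combination of the $p_{\omega'}$.

Put $w=\theta/(16K^2)$, so that $\|m_\omega\|_{4w}\le1/2$. By Lemma 3.1, the finite number $\Gamma=\max_\omega|p_\omega|_w$ satisfies $\Gamma\le1+\Gamma/2$. Thus $\Gamma\le2$.

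Let $\beta=K^3/w=16/(K^2\eta)$. For $j\le K^3$, a union bound over $j$-sets and Cauchy–Schwarz give
$$\mathbb P\big(|A_\omega\cap A'|\ge j\big)\le4\,j!\,w^{-j}\le4\beta^j. \tag{5.2}$$

*Large overlaps.* Put $d=K^2$. Let $\mathcal G$ consist of the sets $B$ such that $\mathbb P(|A_\omega\cap B|\ge d)\le(2\beta)^d$ for all $\omega$. By (5.2) and Markov's inequality,
$$\mathbb P(A'\notin\mathcal G)\le4e^K2^{-d}\le0.01 .$$

Fix $B\in\mathcal G$. Divide the run producing $A$ into stages, each ending as soon as it has collected at least $d$ new elements of $B$. A stage collects fewer than $d+K$ of them. Given the past, it is completed with probability at most $(2\beta)^d$.

For $j>K^3$, an overlap of $j$ requires $i=\lfloor j/(d+K)\rfloor$ completed stages, and $di\ge j-2j/K$. Since $1\le1/(2\beta)\le e^K$,
$$\mathbb P\big(|A\cap B|\ge j\big)\le(2\beta)^{j-2j/K}\le(2e^2\beta)^j\le(15\beta)^j .$$

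Together with (5.2), this bounds the expectation in the lemma by
$$\sum_{j\ge1}(2\eta)^j(15\beta)^j=\sum_{j\ge1}(480/K^2)^j\le1000/K^2. \qquad\square$$

### 5.2. Rounding a Feasible Solution

**Theorem 5.2.** *Suppose that $\mathrm{LP}(\theta)$ is feasible and $K^7\le\theta\le n$. If $\mu^2\le\log(\theta/K^7)$, then every rule has risk at least $1-33/K$ against clusters of size exactly $s$.*

*Proof.* Let $z$ be a solution and $\eta=\theta/K^7$. If $s<2D$, then $z$ is a distribution on clusters. By (3.1), it satisfies $\mathbb E(1+\eta)^{|S\cap S'|}-1=\|e_*\|_\eta^2\le K^{-5}$, and (5.1) finishes the proof. So assume $s\ge2D$.

Choose a depth-$0$ state $\sigma_0$ with probability $z_{\sigma_0}$. From it, grow a random tree in which a node in state $\sigma$ independently uses the transition $\tau$ with probability $z_\tau/z_\sigma$. By the flow constraints, $z$ gives the expected numbers of occurrences of states and transitions. We ignore states with $z_\sigma=0$.

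Put $M=1+H\Lambda$, and grow $16M$ such trees independently from the same $\sigma_0$. Let $A$ be the union of $O(\sigma_0)$ and all emitted sets. Every announced vertex lies in $A$. By Lemma 3.3(a), the portals of all the trees form a connected subset of $A$.

*The overlap.* Given a node in state $\sigma$, the expected sum of $[N]$ over its scope is $e_\sigma/z_\sigma$. The subtree of any node can be divided into at most $\Lambda$ single steps and at most $\Lambda$ subtrees rooted at checkpoints or leaves. By (3.1), the expected sum of $[N]$ over the whole subtree has $\|\cdot\|_\theta$-norm $O(\Lambda^{5/2})$.

Generate $A$ by first emitting $O(\sigma_0)$ and then exploring the trees depth first. This is a Markov chain whose state is the stack of unexplored nodes. The stack has $O(\Lambda^2)$ entries. Hence the chain has $\exp(O(\Lambda^5))$ states, and $\|m_\omega\|_\theta=O(\Lambda^{9/2})$ for each of them. So Lemma 5.1 applies.

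*The size.* Condition on $\sigma_0$. In one tree, let $\nu_v$ be the number of leaves that count $v$. Then $\sum_v\nu_v=s$, and $\mathbb E\nu_v\le1$ by the counting constraints.

Below any node, the expected number of leaves counting $v$ is at most $\Lambda$. Given the transitions on the branch to one leaf, all other leaves lie in $H$ subtrees that are still to be sampled. Hence $\mathbb E\nu_v^2\le M\,\mathbb E\nu_v$, and Cauchy–Schwarz gives
$$\mathbb P(\nu_v>0)\ge\mathbb E\nu_v/M. \tag{5.3}$$

A vertex $v\notin O(\sigma_0)$ can be counted only if it is emitted. By the norm bound above, this has probability at most $K/\sqrt\theta$. So (5.3) gives $\mathbb E\nu_v\le MK/\sqrt\theta\le1/4$ for such $v$. For any set $W$ with $|W|<s$, it follows that
$$\sum_{v\notin W}\mathbb E\nu_v\ge s-D-s/4\ge s/4 .$$

By (5.3), while fewer than $s$ distinct vertices have been counted, the next tree adds at least $s/(4M)$ new ones in expectation. When the total first reaches $s$, it is less than $2s$. So the expected number of trees needed is at most $8M$, and $16M$ trees suffice with probability at least $1/2$.

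*The prior.* Condition on the event that the trees count at least $s$ distinct vertices and $A\in\mathcal G$. It has probability at least $0.49$. On this event, choose a connected set $S\subseteq A$ of size $s$. For independent copies,
$$\mathbb E\,e^{\mu^2|S\cap S'|}-1\le\frac{1000}{0.49^2K^2}.$$
Now apply (5.1). □

### 5.3. Separability Results

*Proof of Theorem 2.1.* Let $\theta$ be the final value in Section 4.1. Part (b) follows from Theorem 4.1, since $\log K=6\log\Lambda$.

If $\theta<4K^7$, part (a) is vacuous for large $C$. Otherwise $\mathrm{LP}(\theta/4)$ is feasible and $K^7\le\theta/4\le n$. Theorem 5.2 then applies whenever $\mu^2\le\hat\mu^2-\log(4K^7)$, which gives (a). □

*Proof of the first part of Theorem 2.3.* Omit the counts, the counting constraints and the special case $s<2D$. The only type of depth $0$ has the two terminals as its portals. Announced sets and polynomial variables now refer to sensors, and each entry of a state must announce the sensors of its portals.

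Decompose a route as in Lemma 3.3(b), and let $S_a$ be the set of sensors on the subtree at $a$. The route meets no sensor twice, so the disjointness property still holds after removing the sensors of the portals. The proofs of Theorems 3.4 and 4.1 are unchanged.

In Theorem 5.2, grow a single tree and skip the size argument. Its portals form a connected set containing both terminals. They therefore contain a route, and all sensors of that route lie in $A$. □

## 6. Discussion

The factor $\sqrt2$ has a simple source. Our lower bound holds while $e^{\mu^2}$ is below $\theta$. Our rule needs a typical anomalous observation to have null probability below $1/\theta$, that is, $e^{\mu^2/2}$ above $\theta$.

We now show that for routes no efficient rule avoids this loss, which completes Theorem 2.3. In our network, a route must either evaluate a pseudorandom generator correctly or concentrate its sensors in a detectable way. Notation in this section is local.

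### 6.1. The Network

Fix $\gamma\in(0,1/10)$, a power of two $J=2^t\ge6/\gamma$, and $I=\lceil4(J+1)/\gamma^2\rceil$. Let $\kappa\to\infty$. If one-way functions exist, there is a polynomial-time generator stretching $\kappa$ bits to $\kappa^2$ bits, whose output no polynomial-time algorithm distinguishes from uniform with non-negligible advantage [14].

Below, $\ell=\kappa^{O(1)}$ is a bound, at least $\kappa$, on the numbers of cells and of addresses. It can be chosen independently of the following parameters. Let $Q$ be the least power of two with $\ell\le Q^{\gamma^2/4}$. Put
$$r=Q^J,\qquad A=r^2Q^6,\qquad \mu_0^2=(1+\gamma)\log Q,\qquad \mu_1^2=(2-4\gamma)\log Q .$$
Let $\mathbb F$ be the field with $rQ^2$ elements. For a seed $\zeta$, cut the generator's output into $\kappa$ equal blocks and keep the first $\log_2A$ bits of each. This gives a word $c(\zeta)\in[A]^\kappa$.

*Constraints.* Take a circuit for the generator. Introduce one variable per gate, whose values are the rows of its truth table. Introduce also $\kappa$ output variables with values in $[A]$. Each variable assigns bits to certain wires.

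A *conflict* $e=(e_0,e_1)$ is given by a wire and two variables that both assign it. The condition $e_0$ says that the first variable assigns $0$, and $e_1$ says that the second assigns $1$. The set $\mathcal E$ of conflicts has size $\kappa^{O(1)}$, with a bound independent of $A$. An assignment is *consistent* if no conflict has both conditions true. Consistent assignments are exactly the evaluations of the circuit on a seed $\zeta$, and their outputs spell $c(\zeta)$.

*Gadgets.* Define sets of *cells* by $\Omega_0=\{*\}$ and $\Omega_{j+1}=\mathcal E\times\Omega_j\times\Omega_j$. A *slot* of level $j$ is a pair $(\omega,p)\in\Omega_j\times\{0,1\}^j$. We build series-parallel graphs $F_j$, using unlabeled vertices as junctions.

The graph $F_0$ is a single vertex, labeled by the only slot of level $0$. The graph $F_{j+1}$ has one part per variable, connected in series. Each part has one parallel branch per value. The branch for value $a$ of variable $v$ contains the following items in series:

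- an output vertex labeled $(v,a)$, if $v$ is an output variable;
- a copy of $F_j$ for every $(e,\beta)$ such that $e_\beta$ concerns $v$ and holds at $a$. In this copy, each slot $(\omega,p)$ is replaced by a path through all slots $((e,\omega_0,\omega_1),\beta p)$ with $\omega_\beta=\omega$.

The *address* of a copy of $F_j$ inside $F_t$, for $j\ge1$, is the list of pairs $(e,\beta)$ leading to it. A route through $F_t$ visits each address at most once. It chooses an assignment at every address that it visits, including the empty one.

**Lemma 6.1.** *A route through $F_t$ uses no slot twice. If all its assignments are consistent, it uses at most one slot of each cell. If none is consistent, it uses all $J$ slots of some cell.*

*Proof.* We use induction on the level. The slot $((e,\omega_0,\omega_1),\beta p)$ is used exactly when the copy $(e,\beta)$ is visited and uses $(\omega_\beta,p)$. This gives the first claim.

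A consistent assignment visits at most one of $(e,0)$ and $(e,1)$, which gives the second. An inconsistent assignment visits both for some $e$. By induction these copies fill cells $\omega_0$ and $\omega_1$, and then $(e,\omega_0,\omega_1)$ is full. □

*Sensors.* Identify $\Omega_t$ with a subset of $\mathbb F$. The network consists of $r$ *positions* in series. Each position has one parallel copy of $F_t$ for every *key* $m$, a polynomial over $\mathbb F$ of degree less than $I$. At position $i$, under key $m$:

- each slot vertex $(\omega,p)$ becomes $Q$ parallel vertices, with sensors $(i,\omega,m(\omega),p,q)$ for $q\in[Q]$;
- each output vertex $(v,a)$ has the sensor $(i,\text{its address},v,a)$.

Other vertices have no sensor. No route meets a sensor twice. The network has size $\kappa^{O(1)}$, so $\mu_0=\Theta(\sqrt{\log n})$. Also $\mu_1/\mu_0\to\sqrt2$ as $\gamma\to0$. The next two lemmas therefore complete the proof of Theorem 2.3.

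### 6.2. The Gap

**Lemma 6.2.** *Some rule has risk $o(1)$ at $\mu_0$.*

*Proof.* We reject if either of two tests rejects.

The first test considers every position, address and seed $\zeta$. It sums the $\kappa$ output sensors that spell $c(\zeta)$, and rejects if some sum exceeds $\kappa\mu_0/2$. Its false alarm probability is at most $r\ell2^\kappa e^{-\kappa\mu_0^2/8}=o(1)$. It detects, with probability $1-o(1)$, every route that has a consistent assignment somewhere.

For the second test, call $(i,\omega,y)$ with $y\in\mathbb F$ a *box*. A box has $J$ groups of $Q$ sensors, indexed by $p$. It is *lit* if every group contains an observation of at least $2\mu_0$. Boxes are lit independently.

Under the null, a box is lit with probability at most $(Qe^{-2\mu_0^2})^J=Q^{-(1+2\gamma)J}$. So the number of lit boxes has null mean
$$M_0\le r^2Q^{3-(1+2\gamma)J}.$$

By Lemma 6.1, a route with no consistent assignment elevates a sensor in every group of some box at each position. Each such box is lit with probability at least $Q^{-(1+\gamma)J/2-o(1)}$, and no box becomes less likely to be lit. So the mean rises by at least $2\Delta$, where $\Delta=rQ^{-(1+\gamma)J/2-1}$.

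We have $\Delta\to\infty$ and $\Delta^2/M_0\ge Q^{\gamma J-5}\to\infty$. Under either hypothesis, the variance of the count is at most its mean. By Chebyshev's inequality, rejecting above $M_0+\Delta$ has both errors $o(1)$. □

**Lemma 6.3.** *Every randomized polynomial-time rule has risk at least $1-o(1)$ at $\mu_1$.*

*Proof.* Choose a random route as follows. At each position, take a uniform key. At each visited address, evaluate the circuit on a fresh uniform seed. At each slot, take a uniform $q$. It suffices to show that the resulting observations are computationally indistinguishable from noise.

*Slot sensors.* Condition on all seeds and consider one position. The route uses a fixed set of at most $\ell$ slots, all in distinct cells. Let $S$ be the random set of their sensors, and $S'$ an independent copy. The values of a uniform key are $I$-wise independent, so
$$\mathbb P\big(|S\cap S'|\ge j\big)\le\ell^jQ^{-j}|\mathbb F|^{-\min(j,I)} .$$

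Let $\mathcal L_B=\prod_{v\in B}e^{\mu_1X_v-\mu_1^2/2}$. Let $E_S$ be the event that $\sum_{v\in B}X_v\le(1+\gamma)\mu_1|B|$ for all $B\subseteq S$ with $|B|>I$. When $S$ is planted, $E_S$ fails with probability at most
$$\sum_{j>I}\ell^je^{-j\gamma^2\mu_1^2/2}\le\sum_{j>I}Q^{-j\gamma^2/4}=o(1/r).$$

Suppose that $|S\cap S'|=j$. The null expectation of $\mathcal L_S\mathcal L_{S'}\mathbf 1_{E_S}\mathbf 1_{E_{S'}}$ is always at most $e^{j\mu_1^2}\le Q^{2j}$. For $j>I$ it is at most $Q^{(1-4\gamma^2)j}$. Indeed, this number bounds $\mathcal L_{S\cap S'}$ on $E_S$, and $\mathcal L_S\mathcal L_{S'\setminus S}$ has null mean $1$.

Hence the truncated likelihood ratio $\mathbb E_S[\mathcal L_S\mathbf 1_{E_S}]$ has null mean $1-o(1/r)$. Its second moment is at most
$$1+\sum_{j=1}^I\Big(\frac{\ell}{rQ}\Big)^j+|\mathbb F|^{-I}\sum_{j>I}\big(\ell Q^{-4\gamma^2}\big)^j=1+o(1/r).$$
The product over the $r$ independent positions therefore tends to $1$ in $L^2$. It is dominated by the full likelihood ratio, which then tends to $1$ in $L^1$. These bounds are uniform in the seeds. So we may replace all slot observations by noise, at a cost of $o(1)$ in total variation.

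*Output sensors.* Group these sensors by position and address, giving at most $r\ell$ groups. Replace the groups by noise one at a time, longest addresses first.

When a group is treated, all groups at longer addresses are already noise. Its seed therefore affects no other observation. Whether its address is visited depends only on other seeds. If it is not visited, the group is already noise.

If it is visited, first replace $c(\zeta)$ by a uniform word. By the standard hybrid argument, these replacements together change the acceptance probability of a polynomial-time rule negligibly. With a uniform word, the group has $\chi^2$-divergence at most $(1+Q^2/A)^\kappa-1\le2\kappa Q^2/A$ from noise. The remaining cost over all groups is thus at most $r\ell\sqrt{2\kappa Q^2/A}=o(1)$. □

## 7. Conclusion

One linear program, solved before any data are seen, supplies both a lower bound on the minimax threshold of a graph and a rule that works within a factor $\sqrt2$ of it, up to an additive term. Table 1 compares the guarantees.

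| Work | Class | Sufficient signal | Computation |
|---|---|---|---|
| This paper | connected sets, any graph | $\sqrt2\,\mu^*+\varepsilon\sqrt{\log n}$ | polynomial |
| This paper | connected sets, any graph | $\sqrt2\,\mu^*+O(\sqrt{\log\log n})$ | quasi-polynomial |
| [19] | connected sets, maximum degree $d$ | $c\sqrt{(\log n+k\log d)/s}$ | polynomial |
| [10] | sparse sets in the complete graph | $(1+o(1))\mu^*$ | polynomial |
| [20] | any class | $O(\mu^*)$ | no general bound |

Table 1. Guarantees for the Gaussian model.

Three questions remain open.

- Our hardness result uses shared sensors and unobserved vertices. With one private sensor per vertex, we do not know whether $\sqrt2$ can be lowered to $1$.
- Theorem 2.1 gives no constant-factor guarantee when $\mu^*=o(\sqrt{\log\log n})$. For $\mu^*=o(\sqrt{\log n})$, a constant factor costs superpolynomial time with our method. Can either limitation be removed?
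- The exponent of the running time is large. Is there a practical rule with a similar guarantee?
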